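\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title[A sharp condition for nonconvex inequality problems]{A sharp condition for finite convergence in nonconvex inequality problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang proved the local finite convergence of Fukushima's algorithm for approximately convex inequalities. We extend his theorem, with a logarithmic iteration bound, to a class of Lipschitz functions that includes the semialgebraic ones and the differences of convex functions on $\R^n$. For nonsummable perturbations, we show that one inequality among three first order constants at a single point gives finite convergence, and that this inequality is best possible.
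\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Throughout, $X$ is a real Hilbert space and $f:X\to\R$ is locally Lipschitz. The \emph{Nonconvex Inequality Problem} (NIP) is
\begin{equation}
\mbox{(NIP):}\quad\mbox{Find a point of }S:=\{x\in X:f(x)\leq0\}.
\end{equation}
Fukushima's algorithm \cite{Fuk82} picks a subgradient $s_i$ at the iterate $x_i$, and projects $x_i$ onto the halfspace
\[
\{x:f(x_i)+\langle s_i,x-x_i\rangle\leq-\epsilon_i\}.
\]
If $f$ is convex and takes a negative value, and the perturbations $\epsilon_i$ decrease to zero more slowly than every geometric sequence, then some iterate lies in $S$. Pang \cite{Pan14} allowed several subgradients in each step, and proved the same conclusion for small $\epsilon_0$ and for $x_0$ near a point $\bar x$ such that
\begin{equation}\label{eq:pang}
f(\bar x)=0,\quad 0\notin\partial f(\bar x),\quad\mbox{and }f\mbox{ is approximately convex at }\bar x.
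\end{equation}
The last condition admits maxima of finitely many smooth functions. It excludes a function as simple as $f(u,v)=v-|u|$.

Finite convergence for convex problems has been studied in many forms; see \cite{DI88,BWWX15,KRZ19,KRZ21,BBILS24}. Some of these papers assume, as Fukushima does, that the perturbations decay more slowly than geometrically, and others assume that they are nonsummable. Bauschke and Tung \cite{BT26} treat convex inequalities by an argument taken from the theory of the perceptron. For nonconvex $f$, Pang's theorem is the strongest finite convergence result for this algorithm that we know of.

When $\epsilon_i=0$, the algorithm is Polyak's subgradient method \cite{Pol69}. Its local linear convergence on sharp functions was proved under weak convexity by Davis, Drusvyatskiy, MacPhee and Paquette \cite{DDMP18}, and under semismoothness by Charisopoulos and Davis \cite{CD22}. For nonisolated solutions, \cite{CD22} needs the semismoothness estimate to hold uniformly over all nearby solutions. This uniformity also fails for the inequality $v-|u|\leq0$.

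A related problem is to find a descent direction for a Lipschitz function. This can be done with a number of subgradients independent of the dimension, by random sampling \cite{ZLJSJ20} or by a line search whose cost depends on a modulus of nonconvexity \cite{KL22}. For general Lipschitz functions, deterministic methods have no such bound \cite{JKLSZ23,TS22}.

\subsection{Contributions of this paper}

We keep the algorithm of \cite{Pan14} unchanged and determine how much nonconvexity it tolerates. To a boundary point $\bar x$ of $S$ we attach three numbers, all computed from subgradients at nearby infeasible points (Definition \ref{def:const}). The number $\bar\mu$ is the distance from the origin to the convex hull of these subgradients, $\bar L$ bounds their norms, and $\bar\sigma$ measures how much the linearizations overestimate $f$ at the single point $\bar x$. Conditions \eqref{eq:pang} imply $\bar\mu>0$ and $\bar\sigma=0$. Assuming $\bar\mu>0$, we prove the following.

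\begin{enumerate}
\item For small nonsummable perturbations, the algorithm is locally finitely convergent if
\begin{equation}\label{eq:threshold}
\frac1{\bar\sigma^2}+\frac1{\bar L^2}>\frac1{\bar\mu^2}\qquad\mbox{or}\qquad\bar L<\sqrt2\,\bar\mu,
\end{equation}
where $1/0=\infty$. The bound on the number of iterations is explicit and independent of the dimension (Theorem \ref{thm:A}). Condition \eqref{eq:threshold} holds whenever $f$ is semismooth at $\bar x$.

\item Pang's theorem remains true, for all the perturbations he allows and also for slowly decaying geometric ones, if $f$ has \emph{few bad scales} or if $\bar L<\sqrt2\,\bar\mu$ (Theorem \ref{thm:B}). A constant perturbation $\epsilon$ needs $O(\log(1/\epsilon))$ iterations. The functions with few bad scales include the approximately convex functions, the functions definable in an o-minimal structure (in particular the semialgebraic ones), and the differences of convex functions on $\R^n$.

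\item Condition \eqref{eq:threshold} is best possible. For each triple of constants violating it, the algorithm fails on a function on $\R^2$ that obeys these constants (Theorem \ref{thm:sharp}). Nonsummability cannot be dropped from the first result (Proposition \ref{prop:summable}). Strictly beyond the threshold \eqref{eq:threshold}, no deterministic first order method has an iteration bound independent of the dimension (Theorem \ref{thm:oracle}).
\end{enumerate}

Theorem \ref{thm:B} also gives the linear convergence of Polyak's method without the uniformity assumed in \cite{CD22}. Our condition $\bar\mu>0$ is stronger than the sharpness assumed there, so neither result contains the other.

\subsection{Notation}

We call the points outside $S$ \emph{infeasible}, and the numbers $2^k$ with $k\in\mathbb Z$ \emph{dyadic}.
\begin{description}
\item[$\B(x,r)$] The closed ball of radius $r$ about $x$, with $\B(x,\infty)=X$.
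\item[$\dist(x,A)$] The distance between the point $x$ and the set $A$.
\item[$\conv A$] The convex hull of $A$. We write $[a,b]$ for $\conv\{a,b\}$.
\item[$t_+$] The number $\max\{t,0\}$.
\end{description}

\section{Preliminaries}

This section introduces the constants in \eqref{eq:threshold} and the functions with few bad scales.

\begin{defn}
(Clarke subdifferential) The \emph{Clarke directional derivative} and the \emph{Clarke subdifferential} of $f$ at $x$ are
\begin{align*}
f^0(x;d)&:=\limsup_{y\to x,\ t\searrow0}\frac{f(y+td)-f(y)}{t},\\
\partial f(x)&:=\{s\in X:\langle s,d\rangle\leq f^0(x;d)\mbox{ for all }d\in X\}.
\end{align*}
\end{defn}

We use the calculus in \cite[Chapter 2]{Cla83}. The set $\partial f(x)$ is nonempty, closed and convex, its support function is $f^0(x;\cdot)$, and $f^0(\cdot;d)$ is upper semicontinuous. Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cla83} states that for $x\neq y$ there are a point $w$ strictly between $x$ and $y$ and an $s\in\partial f(w)$ with $f(x)-f(y)=\langle s,x-y\rangle$.

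\begin{defn}\label{def:const}
(Constants and margin) Let $\bar x$ be a boundary point of $S$, so that $f(\bar x)=0$. Let $G_r$ be the union of the sets $\partial f(x)$ over $x\in\B(\bar x,r)\setminus S$, and put
\begin{gather*}
\bar\mu:=\lim_{r\searrow0}\dist(0,\conv G_r),\qquad\bar L:=\lim_{r\searrow0}\,\sup_{s\in G_r}\|s\|,\\
\bar\sigma:=\lim_{r\searrow0}\,\sup\left\{\frac{[f(x)+\langle s,\bar x-x\rangle]_+}{\|x-\bar x\|}:x\in\B(\bar x,r)\setminus S,\ s\in\partial f(x)\right\}.
\end{gather*}
The \emph{margin} of a triple $(\mu,L,\sigma)$ with $0<\mu\leq L$ and $\sigma\geq0$ is
\[
\gamma(\mu,L,\sigma):=\mu-\min\{\sigma,L\}\sqrt{1-\mu^2/L^2}.
\]
\end{defn}

The margin is continuous and at most $\mu$. Squaring shows that \eqref{eq:threshold} is equivalent to $\gamma(\bar\mu,\bar L,\bar\sigma)>0$. If $f$ is semismooth at $\bar x$, in the sense that
\[
f(x)+\langle s,\bar x-x\rangle-f(\bar x)=o(\|x-\bar x\|)\quad\mbox{as }x\to\bar x,\ s\in\partial f(x)
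\]
(see \cite{Mif77,CD22}), then $\bar\sigma=0$.

\begin{prop}\label{prop:dir}
(A common descent direction) Let $\bar x$ be a boundary point of $S$. Then $\bar\mu\geq\dist(0,\partial f(\bar x))$. If $0<\mu<\bar\mu$ and $L>\bar L$, there is a unit vector $d$ such that every infeasible $x$ near $\bar x$ satisfies
\begin{equation}\label{eq:dir}
\|s\|\leq L\quad\mbox{and}\quad\langle s,d\rangle\leq-\mu\quad\mbox{for all }s\in\partial f(x).
\end{equation}
\end{prop}

\begin{proof}
The element $v$ of least norm in a closed convex set satisfies $\langle s,v\rangle\geq\|v\|^2$ for all $s$ in the set. If the set is $\partial f(\bar x)$ and $v\neq0$, then $f^0(\bar x;d)=-\|v\|$ for $d=-v/\|v\|$. The upper semicontinuity of $f^0(\cdot;d)$ gives $\bar\mu\geq\|v\|$. For the second statement, take the set to be the closure of $\conv G_r$ with $r$ small, and again let $d=-v/\|v\|$.
\end{proof}

\begin{prop}\label{prop:mvt}
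(Mean value estimates) Let $0<\mu\leq L$, $\|d\|=1$ and $c:=\sqrt{1-\mu^2/L^2}$. Suppose that \eqref{eq:dir} holds at all infeasible points of a convex set $B$, and let $x\in B\setminus S$.
\begin{enumerate}
\item[(a)] If $z\in B\cap S$, then $f(x)\leq L\|x-z\|$ and $\langle x-z,d\rangle\leq c\|x-z\|$.
\item[(b)] If $x+\frac{f(x)}{\mu}d\in B$, there is a $z$ with $f(z)=0$ and $\|x-z\|\leq f(x)/\mu$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $y$ be the point of $[z,x]\cap S$ closest to $x$. Then $f(y)=0$, and the points strictly between $y$ and $x$ are infeasible. Lebourg's theorem gives a vector $s$ satisfying the inequalities in \eqref{eq:dir} and
\[
0<f(x)=\langle s,x-y\rangle\leq\langle s,x-z\rangle\leq L\|x-z\|.
\]
Let $u:=(x-z)/\|x-z\|$, and suppose that $\langle u,d\rangle>c$. The components of $s$ and $u$ orthogonal to $d$ have norms at most $cL$ and $\mu/L$ respectively. Hence $\langle s,u\rangle\leq-\mu c+cL\cdot\mu/L=0$, which contradicts the display.

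(b) If the segment from $x$ to $x':=x+\frac{f(x)}{\mu}d$ contained no zero of $f$, it would consist of infeasible points. Lebourg's theorem and \eqref{eq:dir} would then give $f(x')\leq0$, a contradiction.
\end{proof}

The hypothesis in \cite{Pan14} is the following form of a notion from \cite{NLT00}; see \cite{DG04}.

\begin{defn}
(Approximate convexity) The function $f$ is \emph{approximately convex at $\bar x$} if, for each $\eta>0$, the inequality
\[
f(x)+\langle s,z-x\rangle\leq f(z)+\eta\|x-z\|
\]
holds for all $x$ and $z$ in some neighborhood of $\bar x$ and all $s\in\partial f(x)$.
\end{defn}

We relax this by letting the inequality fail at a bounded number of scales, which may depend on $z$.

\begin{defn}\label{def:bad}
(Few bad scales) A number $R>0$ is \emph{$\eta$-bad at $z$} if
\begin{equation}\label{eq:bad}
f(x)+\langle s,z-x\rangle>f(z)+\eta R\quad\mbox{for some }x\in\B(z,R)\mbox{ and }s\in\partial f(x).
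\end{equation}
The function $f$ has \emph{few bad scales at $\bar x$} if for each $\eta>0$ there are $\delta>0$ and an integer $M\geq0$ such that, at each $z\in\B(\bar x,\delta)$, at most $M$ dyadic numbers $R\leq\delta$ are $\eta$-bad.
\end{defn}

The idea of counting exceptional scales by means of a monotone quantity is familiar from quantitative stratification \cite{CN13}. Part (b) below is a version, uniform in the base point, of the semismoothness of definable functions proved by Bolte, Daniilidis and Lewis \cite{BDL09}. Like theirs, our proof selects a definable curve. \emph{Definable} means definable in an o-minimal structure on the real field \cite{DM96}.

\begin{prop}\label{prop:class}
(Functions with few bad scales) A locally Lipschitz function $f$ has few bad scales at $\bar x$ in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ is approximately convex at $\bar x$.
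\item[(b)] $X=\R^n$ and $f$ is definable.
\item[(c)] $f$ is the sum or the maximum of finitely many locally Lipschitz functions with few bad scales at $\bar x$.
\item[(d)] $X=\R^n$ and $f$ is a difference of two convex functions.
\item[(e)] $f=h\circ F$, where $F:X\to\R^n$ is $\mathcal C^1$, and $h$ is locally Lipschitz with few bad scales at $F(\bar x)$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Take $M=0$.

(b) Let $K>0$ be a Lipschitz constant of $f$ on $\B(\bar x,3)$, and take $\delta=1$. For $z\in\B(\bar x,1)$, let $A_z$ be the set of $r\in(0,1]$ for which some unit vector $u$ and some $s\in\partial f(z+ru)$ satisfy
\[
q-\langle s,u\rangle>\eta,\quad\mbox{where }q:=\frac{f(z+ru)-f(z)}{r}.
\]
The graph of $\partial f$ is definable, so by definable choice we may take $u$, $s$ and $q$ to be definable functions of $(z,r)$. By the monotonicity theorem and uniform finiteness \cite[Section 4]{DM96}, there is an integer $p$, independent of $z$, with the following property. The set $A_z$ is a union of at most $p$ points and open intervals, and on each of the intervals $q$ and the coordinates of $u$ are monotone $\mathcal C^1$ functions of $r$.

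We use the chain rule of \cite[Theorem 5.8]{DDKL20}: if $f$ is definable and locally Lipschitz and $x(\cdot)$ is absolutely continuous, then for almost every $r$ we have $(f\circ x)'(r)=\langle v,x'(r)\rangle$ for all $v\in\partial f(x(r))$. Differentiating $rq=f(z+ru)-f(z)$ on one of our intervals gives $q+rq'=\langle s,u+ru'\rangle$ almost everywhere. Therefore
\[
\frac\eta r<\langle s,u'\rangle-q'\leq K\|u'\|+|q'|\quad\mbox{almost everywhere.}
\]
By monotonicity, and since $|q|\leq K$ and $\|u\|=1$, the integral of the right side over the interval is at most $2Kn+2K$. So each of the pieces of $A_z$ lies in an interval $[a,Qa]$ with $a>0$, where $Q:=\exp(2K(n+1)/\eta)$.

Now let $R\leq1$ be $\eta$-bad at $z$, let $x$ be as in \eqref{eq:bad}, and let $r:=\|x-z\|\leq R$. Then $\eta R<2Kr$ and $r\in A_z$. Hence $R$ lies in one of at most $p$ intervals $[a,2KQa/\eta]$. The number of dyadic numbers in these intervals is bounded independently of $z$.

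(c) Let the functions be $f_1,\dots,f_l$. Every subgradient of their sum is a sum of subgradients of the $f_j$, so a number that is $\eta$-bad for the sum is $(\eta/l)$-bad for some $f_j$. Every subgradient of their maximum at $x$ is a convex combination of subgradients of the $f_j$ that are active at $x$. Since $f_j(z)\leq f(z)$, a number that is $\eta$-bad for the maximum is $\eta$-bad for some $f_j$.

(d) By (a) and (c), we may assume that $f=-g$ with $g$ convex. Take $K$ and $\delta$ as in (b), and fix $z\in\B(\bar x,1)$. For $\|u\|\leq1$ and $0<R\leq2$, let $q_R(u):=[g(z+Ru)-g(z)]/R$. This quantity lies in $[-K,K]$, is nondecreasing in $R$, and is $K$-Lipschitz in $u$. If \eqref{eq:bad} holds with $R\leq1$ and $x=z+Ru$, then $-s\in\partial g(x)$, and so
\[
\eta R<g(2x-z)-2g(x)+g(z)=2R\,[q_{2R}(u)-q_R(u)].
\]
Fix a finite $\frac{\eta}{8K}$-net of the unit ball. Some point $\hat u$ of the net satisfies $q_{2R}(\hat u)-q_R(\hat u)>\eta/4$. By telescoping, each $\hat u$ does so for at most $8K/\eta$ dyadic numbers $R$.

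(e) Each $s\in\partial f(x)$ has the form $F'(x)^*v$ with $v\in\partial h(F(x))$, by \cite[Theorem 2.3.10]{Cla83}. For $x$ and $z$ near $\bar x$, we thus have
\[
f(x)+\langle s,z-x\rangle\leq h(F(x))+\langle v,F(z)-F(x)\rangle+\tfrac\eta2\|x-z\|.
\]
Let $K$ be a dyadic Lipschitz constant of $F$ near $\bar x$. If $z$ is near $\bar x$ and a small $R$ is $\eta$-bad for $f$ at $z$, it follows that $KR$ is $\frac{\eta}{2K}$-bad for $h$ at $F(z)$.
\end{proof}

\section{Finite convergence of the algorithm for the NIP}

The algorithm below is that of \cite{Pan14}. We leave the conditions on the perturbations to the theorems.

\begin{algorithm}\label{alg}
(Perturbed projections for the NIP) The data are a point $x_0\in X$ and a sequence $\{\epsilon_i\}$ of nonnegative numbers.

\textbf{Step 0:} Start with $i=0$.

\textbf{Step 1:} If $f(x_i)\leq0$, stop. Otherwise pick finitely many subgradients $s_i^{(1)},\dots,s_i^{(J_i)}\in\partial f(x_i)$, and let $x_{i+1}$ be the projection of $x_i$ onto
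\[
P_i:=\big\{x:f(x_i)+\langle s_i^{(j)},x-x_i\rangle\leq-\epsilon_i\mbox{ for }j=1,\dots,J_i\big\}.
\]

\textbf{Step 2:} Replace $i$ by $i+1$ and return to Step 1.
\end{algorithm}

A run is \emph{well defined} if none of its sets $P_i$ is empty. We write $N$ for the index at which it stops, with $N=\infty$ if it never does, and we put
\[
e_i:=f(x_i)+\epsilon_i>0\quad\mbox{for }i<N.
\]
The convergence results below hold for every choice of subgradients in Step 1. We first observe that several subgradients act like one.

\begin{prop}\label{prop:step}
(Form of a step) Suppose that $f(x_i)>0$ and $0\notin\partial f(x_i)$. Then $P_i\neq\emptyset$, and there is an $s_i\in\partial f(x_i)$ such that
\begin{equation}\label{eq:step}
x_{i+1}=x_i-\lambda_is_i,\quad\mbox{where }\lambda_i:=e_i/\|s_i\|^2.
\end{equation}
\end{prop}

\begin{proof}
Let $s_i$ be the element of least norm in $\conv\{s_i^{(1)},\dots,s_i^{(J_i)}\}\subset\partial f(x_i)$. The point $x_i-\lambda_is_i$ is the projection of $x_i$ onto the halfspace $\{x:\langle s_i,x-x_i\rangle\leq-e_i\}$, which contains $P_i$. It lies in $P_i$ because $\langle s_i^{(j)},s_i\rangle\geq\|s_i\|^2$ for all $j$.
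\end{proof}

Both convergence theorems rest on the next estimate. As in Novikoff's analysis of the perceptron \cite{Nov62}, we compare the progress of the iterates in the direction $d$ with the growth of their distance from a reference point. Here the distance may grow linearly in the sum of the step sizes. We compensate with Proposition \ref{prop:mvt}(a), which keeps infeasible points out of a cone around $d$.

\begin{prop}\label{prop:key}
(Sum of the residuals) Let $\gamma:=\gamma(\mu,L,\sigma)>0$, $\|d\|=1$, $f(z)=0$, $R\in(0,\infty]$ and $\beta\geq0$. Suppose that every $x\in\B(z,R)\setminus S$ satisfies \eqref{eq:dir} and
\begin{equation}\label{eq:defect}
f(x)+\langle s,z-x\rangle\leq\sigma\|x-z\|+\beta\quad\mbox{for all }s\in\partial f(x).
\end{equation}
Let $\epsilon_i\leq\epsilon$ for all $i$, and put
\[
\kappa:=\frac L\gamma\geq1,\qquad D:=\|x_0-z\|+\frac{\epsilon+2\beta}{\gamma}.
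\]
If $11\kappa^2D\leq R$, then the run is well defined and stays in $\B(z,11\kappa^2D)$, and
\begin{align}
\sum_{i<k}e_i&\leq\frac{4L^2}{\gamma}\|x_0-z\|+\frac{L^2-\mu^2}{\gamma^2}(\epsilon+2\beta)\quad\mbox{for all }k<N,\label{eq:sum1}\\
\sum_{i<N}e_i&\leq10\kappa LD.\label{eq:sum2}
\end{align}
\end{prop}

\begin{proof}
We may assume that $z=0$. Write $\alpha:=\epsilon+2\beta$, $\nu:=\min\{\sigma,L\}$ and $c:=\sqrt{1-\mu^2/L^2}$, so that $\gamma=\mu-c\nu$. The point $x_0$ lies in $\B(0,11\kappa^2D)$. Arguing by induction, suppose that $x_0,\dots,x_k$ are defined, are infeasible, and lie in this ball. By \eqref{eq:dir} and Proposition \ref{prop:step}, the point $x_{k+1}$ is defined and \eqref{eq:step} holds for all $i\leq k$. Let
\[
\Lambda_i:=\sum_{j<i}\lambda_j,\qquad B_i:=\sqrt{\|x_0\|^2+\alpha\Lambda_i}.
\]

\textbf{Claim 1:} $\|x_i\|\leq\nu\Lambda_i+B_i$ for all $i\leq k$.

If $\nu=L$, this follows from the triangle inequality. Let $\nu=\sigma$. The claim holds for $i=0$. If it holds for some $i<k$, then \eqref{eq:step} and \eqref{eq:defect} give
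\begin{align*}
\|x_{i+1}\|^2&=\|x_i\|^2+\lambda_i\big(e_i-2\langle s_i,x_i\rangle\big)\\
&\leq\|x_i\|^2+\lambda_i\big(\epsilon_i-f(x_i)+2\sigma\|x_i\|+2\beta\big)\\
&\leq(\|x_i\|+\sigma\lambda_i)^2+\alpha\lambda_i\\
&\leq(\sigma\Lambda_{i+1}+B_i)^2+B_{i+1}^2-B_i^2\\
&\leq(\sigma\Lambda_{i+1}+B_{i+1})^2.
\end{align*}

\textbf{Claim 2:} $\Lambda_k\leq4\|x_0\|/\gamma+c^2\alpha/\gamma^2\leq4D/\gamma$.

We use in turn \eqref{eq:dir}, Proposition \ref{prop:mvt}(a) at the infeasible point $x_k$, and Claim 1:
\[
\mu\Lambda_k-\|x_0\|\leq\langle x_k,d\rangle\leq c\|x_k\|\leq c\nu\Lambda_k+\|x_0\|+c\sqrt{\alpha\Lambda_k}.
\]
Therefore
\[
\gamma\Lambda_k\leq2\|x_0\|+c\sqrt{\alpha\Lambda_k}\leq2\|x_0\|+\frac{\gamma\Lambda_k}{2}+\frac{c^2\alpha}{2\gamma},
\]
which proves Claim 2. Since $e_i\leq L^2\lambda_i$, we also obtain \eqref{eq:sum1} for this $k$.

\textbf{Claim 3:} $\|x_{k+1}\|\leq11\kappa^2D$ and $\sum_{i\leq k}e_i\leq10\kappa LD$.

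By Claim 2, $\|x_k\|\leq\|x_0\|+L\Lambda_k\leq5\kappa D$. Proposition \ref{prop:mvt}(a) and the inequality $\epsilon\leq\gamma D$ give $e_k\leq6\kappa LD$. As $\|s_k\|\geq\mu\geq\gamma$, the step from $x_k$ has length at most $e_k/\gamma\leq6\kappa^2D$, and the first inequality follows. The second holds because $\sum_{i\leq k}e_i\leq L^2\Lambda_k+e_k\leq4\kappa LD+6\kappa LD$.

Claim 3 completes the induction and proves \eqref{eq:sum2}.
\end{proof}

\begin{thm}\label{thm:A}
(Finite convergence under a positive margin) Let $X$ be a Hilbert space, and let $f:X\to\R$ be locally Lipschitz. Suppose that
\begin{enumerate}
\item $\bar x$ is a boundary point of $S$,
\item $\bar\mu>0$, and
\item $\gamma(\bar\mu,\bar L,\bar\sigma)>0$, that is, \eqref{eq:threshold} holds.
\end{enumerate}
Fix $\mu\in(0,\bar\mu)$, $L>\bar L$ and $\sigma>\bar\sigma$ with $\gamma:=\gamma(\mu,L,\sigma)>0$. There are a neighborhood $U$ of $\bar x$ and an $\bar\epsilon>0$ such that every run of Algorithm \ref{alg} with $x_0\in U$ and $\epsilon:=\sup_i\epsilon_i\leq\bar\epsilon$ is well defined, and has $N\leq k$ whenever
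\[
\sum_{i<k}\epsilon_i>\frac{4L^2}{\gamma}\|x_0-\bar x\|+\frac{L^2-\mu^2}{\gamma^2}\,\epsilon.
\]
In particular, the run is finite if $\sum_i\epsilon_i=\infty$. If $\epsilon_i=\epsilon>0$ for all $i$, then
\begin{equation}\label{eq:count}
N\leq1+\frac{L^2-\mu^2}{\gamma^2}+\frac{4L^2\|x_0-\bar x\|}{\gamma\epsilon}.
\end{equation}
\end{thm}

\begin{proof}
By Proposition \ref{prop:dir} and the definition of $\bar\sigma$, there is an $R>0$ such that \eqref{eq:dir} and \eqref{eq:defect} hold on $\B(\bar x,R)\setminus S$, with $z=\bar x$ and $\beta=0$. Let $\kappa:=L/\gamma$, $U:=\B(\bar x,R/(22\kappa^2))$ and $\bar\epsilon:=\gamma R/(22\kappa^2)$. Then Proposition \ref{prop:key} applies. Since $\epsilon_i\leq e_i$, the conclusions follow from \eqref{eq:sum1}.
\end{proof}

If $\bar\sigma=0$, the right side of \eqref{eq:count} can be made arbitrarily close to $\bar L^2/\bar\mu^2$ by taking $(\mu,L,\sigma)$ near $(\bar\mu,\bar L,0)$ and then $x_0$ near $\bar x$. This value is attained. If $f(x)$ is the largest coordinate of $x\in\R^n$ and $\bar x=0$, then $\bar L^2/\bar\mu^2=n$, and every run from a point with distinct positive coordinates takes $n$ steps.

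To treat summable perturbations, we apply Proposition \ref{prop:key} again at every iterate, each time on a scale that is not bad.

\begin{thm}\label{thm:B}
(Finite convergence with a linear rate) Let $X$ be a Hilbert space, and let $f:X\to\R$ be locally Lipschitz. Suppose that
\begin{enumerate}
\item $\bar x$ is a boundary point of $S$,
\item $\bar\mu>0$, and
\item either $f$ has few bad scales at $\bar x$, or $\bar L<\sqrt2\,\bar\mu$.
\end{enumerate}
There are a neighborhood $U$ of $\bar x$ and numbers $\bar\epsilon>0$ and $C>1$ such that every run of Algorithm \ref{alg} with $x_0\in U\setminus S$ and $\bar\epsilon\geq\epsilon_0\geq\epsilon_1\geq\cdots\geq0$ is well defined and satisfies
\begin{equation}\label{eq:linear}
\sum_{k\leq i<N}[f(x_i)+\epsilon_i]\leq C\Big(1-\frac1C\Big)^k[f(x_0)+\epsilon_0]\quad\mbox{for all }k<N.
\end{equation}
Consequently:
\begin{enumerate}
\item[(a)] The run is finite if $\limsup_i\epsilon_i^{1/i}>1-1/C$.
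\item[(b)] If $\epsilon_i=\epsilon>0$ for all $i$, then $N\leq1+C\log\big(C[1+f(x_0)/\epsilon]\big)$.
\item[(c)] If the run is infinite, it converges R-linearly to a zero of $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $\mu\in(0,\bar\mu)$ and $L>\bar L$. In the first case of (3), let $\sigma:=0$. In the second case, choose $\mu$ and $L$ so that $L<\sqrt2\,\mu$, and let $\sigma:=2L$. In both cases $\gamma:=\gamma(\mu,L,\sigma)$ is positive. Let $\kappa:=L/\gamma$ and $\eta:=\gamma/(44\kappa^2)$. We choose a unit vector $d$, a number $\delta>0$ and an integer $M\geq0$ with the following properties.
\begin{enumerate}
\item[(R1)] Condition \eqref{eq:dir} holds on $\B(\bar x,2\delta)\setminus S$.
\item[(R2)] Let $z\in\B(\bar x,\delta)$ and $f(z)=0$. For all but at most $M$ dyadic numbers $R\leq\delta$, condition \eqref{eq:defect} holds on $\B(z,R)\setminus S$ with $\beta=\eta R$.
\end{enumerate}
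Proposition \ref{prop:dir} gives (R1). In the first case, (R2) comes from Definition \ref{def:bad}. In the second case it holds with $M=0$, by (R1) and Proposition \ref{prop:mvt}(a). Put
\[
C:=44\cdot2^M\kappa^2,\qquad E_k:=\sum_{k\leq i<N}e_i.
\]

\textbf{Claim 1:} Let $x_k$ be an infeasible iterate such that
\begin{equation}\label{eq:near}
\|x_k-\bar x\|+Ce_k/\gamma\leq\delta.
\end{equation}
Then the rest of the run is well defined, and $E_k\leq Ce_k$.

By Proposition \ref{prop:mvt}(b), there is a $z$ with $f(z)=0$ and $\|x_k-z\|\leq f(x_k)/\gamma$. It lies in $\B(\bar x,\delta)$ by \eqref{eq:near}. Let $r:=22\kappa^2e_k/\gamma$, so that $2^{M+1}r=Ce_k/\gamma\leq\delta$. The interval $[r,2^{M+1}r)$ contains $M+1$ dyadic numbers, and one of them, say $R$, is not an exception in (R2). We apply Proposition \ref{prop:key} to the run starting from $x_k$, with $\epsilon=\epsilon_k$ and $\beta=\eta R$. This is allowed because
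\[
D\leq\frac{e_k}{\gamma}+\frac{2\eta R}{\gamma}\leq\frac{R}{22\kappa^2}+\frac{R}{22\kappa^2}=\frac{R}{11\kappa^2}.
\]
Now \eqref{eq:sum2} gives $E_k\leq10\kappa LD\leq\gamma R\leq Ce_k$, which proves Claim 1.

Since $f$ is continuous and $f(\bar x)=0$, we can choose $U$ and $\bar\epsilon$ so that $\|x_0-\bar x\|+C^2e_0/\gamma\leq\delta$ for all the runs in the statement.

\textbf{Claim 2:} These runs are well defined, and \eqref{eq:near} holds for all $k<N$.

Claim 1 applies with $k=0$, so the run is well defined and $E_0\leq Ce_0$. By the proof of Claim 1 and Proposition \ref{prop:key}, the run stays in $\B(\bar x,2\delta)$. Hence $\|x_{i+1}-x_i\|\leq e_i/\gamma$ for $i<N$, and
\[
\|x_k-\bar x\|+\frac{Ce_k}{\gamma}\leq\|x_0-\bar x\|+\frac C\gamma\sum_{i\leq k}e_i\leq\|x_0-\bar x\|+\frac{C^2e_0}{\gamma}\leq\delta.
\]
This proves Claim 2.

The two claims give $E_{k+1}=E_k-e_k\leq(1-1/C)E_k$ for all $k<N$, and \eqref{eq:linear} follows. The left side of \eqref{eq:linear} is at least $\epsilon_k$, which gives (a) and (b). If $N=\infty$, the steps from $x_k$ onwards have total length at most $E_k/\gamma$, and $0<f(x_k)\leq E_k$. This gives (c).
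\end{proof}

Theorem \ref{thm:B} contains the theorem of \cite{Pan14}. Under \eqref{eq:pang}, the point $\bar x$ is not a local maximizer of $f$, so it is a boundary point of $S$. Propositions \ref{prop:dir} and \ref{prop:class}(a) give hypotheses (2) and (3), and a sequence that tends to zero more slowly than every geometric sequence has $\limsup_i\epsilon_i^{1/i}=1$. For definable functions, the hypotheses hold automatically at all but finitely many levels.

\begin{cor}
(Definable inequalities) Let $f:\R^n\to\R$ be locally Lipschitz and definable. For all but finitely many $t\in\R$, the conclusions of Theorem \ref{thm:B} hold for the function $f-t$ at every point $\bar x$ with $f(\bar x)=t$.
\end{cor}

\begin{proof}
The set $\{f(x):0\in\partial f(x)\}$ is finite by \cite[Corollary 9]{BDLS07}. For $t$ outside this set, hypotheses (1) and (2) follow as above, and (3) follows from Proposition \ref{prop:class}(b).
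\end{proof}

\begin{rem}
(Set intersection) Let $f=\max_j\dist(\cdot,K_j)$ for finitely many closed semialgebraic sets $K_j\subset\R^n$, and let $\bar x$ be a boundary point of their intersection. Then $0\in\partial f(\bar x)$, so \eqref{eq:pang} never holds. At an infeasible $x$, however, each subgradient is a convex combination of unit vectors $(x-p)/\|x-p\|$, where $p$ is a nearest point to $x$ in some $K_j$. By compactness, $\bar\mu>0$ if there is a $d$ such that $\langle v,d\rangle<0$ for every nonzero limiting normal $v$ to any $K_j$ at $\bar x$. Theorem \ref{thm:B} then applies.
\end{rem}

\section{Sharpness of the hypotheses}

The condition $\bar\mu>0$ cannot be weakened to metric regularity of the map $x\mapsto[f(x),\infty)$. For the piecewise linear function $f(u,v)=|u|-|v|$, this map is metrically regular everywhere. Yet the Clarke subgradient $(\operatorname{sign}u,0)$ sends a point $(u,0)$ with $u\neq0$ to $(-\epsilon_i\operatorname{sign}u,0)$, so a run with positive perturbations need not stop.

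Our other examples are made by inserting small affine pieces into a smooth function. Kummer \cite{Kum88} used affine pieces in a similar way to defeat Newton's method, and local modifications of this kind appear in the lower bounds of \cite{JKLSZ23,TS22}.

Fix $\mathcal C^\infty$ functions $\chi:\R\to[0,1]$ and $\phi:\R\to[-2,2]$ such that $\chi=1$ on $(-\infty,\frac12]$, $\chi=0$ on $[1,\infty)$, $|\chi'|\leq3$, $\phi(t)=t$ on $[-1,1]$, and $0\leq\phi'\leq1$. Let $g$ be smooth and $\ell$ affine. To \emph{graft $\ell$ onto $g$ in $\B(p,\rho)$ with height $w>0$} is to replace $g$ by the smooth function
\[
f(x):=g(x)+w\,\chi\Big(\frac{\|x-p\|}{\rho}\Big)\,\phi\Big(\frac{\ell(x)-g(x)}{w}\Big).
\]
Then $f=g$ outside the ball, and $f=\ell$ at the points of $\B(p,\rho/2)$ where $|\ell-g|\leq w$. By the product rule,
\begin{equation}\label{eq:graft}
|f(x)-g(x)|\leq2w,\qquad\nabla f(x)\in[\nabla g(x),\nabla\ell]+\B(0,6w/\rho).
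\end{equation}
Grafts in disjoint balls can be made simultaneously.

\begin{thm}\label{thm:sharp}
(The margin condition is sharp) Let $0<\mu\leq L$ and $\sigma\geq0$ satisfy $\gamma(\mu,L,\sigma)\leq0$. There is a differentiable, locally Lipschitz function $f:\R^2\to\R$, of class $\mathcal C^\infty$ away from $\bar x=0$, with the following properties.
\begin{enumerate}
\item[(a)] $f(0)=0$, $\dist(0,\partial f(0))=\bar\mu=\mu$, $\bar L=L$ and $\bar\sigma\leq\sigma$.
\item[(b)] In every neighborhood of $0$ there is a ball $V$, with an associated $\epsilon>0$, such that all runs of Algorithm \ref{alg} with $x_0\in V$ and $\sup_i\epsilon_i\leq\epsilon$ are infinite.
\end{enumerate}
\end{thm}

\begin{proof}
The assumption on the margin implies that $\mu<L$, and that the number $m>0$ defined by $m^{-2}+L^{-2}=\mu^{-2}$ satisfies $m\leq\min\{\sigma,L\}$. Let $a:=(0,L)$ and $b:=(-m,0)$. Then $\dist(0,[a,b])=\mu$.

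Define $t_k>0$ for $k\in\mathbb Z$ by $t_0=1$ and $t_{k+1}=t_k+t_k^2/m$. The sequence tends to $0$ as $k\to-\infty$, and to $\infty$ as $k\to\infty$. Let
\[
p_k:=(t_k,0),\qquad\rho_k:=\frac{t_k-t_{k-1}}{3}=\frac{t_{k-1}^2}{3m},\qquad\ell_k(u,v):=m(t_{k+1}-u).
\]
The radii $\rho_k$ increase with $k$. The balls $\B(p_k,\rho_k)$ are disjoint and accumulate only at $0$. We obtain $f$ from $g(u,v):=Lv+u^2$ by grafting each $\ell_k$ in $\B(p_k,\rho_k)$ with height $t_k\rho_k$.

\textbf{Claim 1:} $f$ is differentiable and locally Lipschitz, and (a) holds.

By \eqref{eq:graft}, as $x=(u,v)\to0$ with $x\neq0$,
\[
f(x)=Lv+O(\|x\|^2),\qquad\nabla f(x)=a+\theta(x)(b-a)+O(\|x\|),
\]
where $\theta(x)\in[0,1]$ and $\theta$ vanishes outside the balls. So $f$ is Lipschitz near $0$ and differentiable at $0$. The gradient equals $a$ at the infeasible points $(0,v)$ with $v>0$. Since $\ell_k(p_k)=g(p_k)=t_k^2$, it equals $b$ at the infeasible points $p_k$. Hence $\partial f(0)=[a,b]$, $\bar\mu=\mu$ and $\bar L=L$. In the balls we have $|v|=O(\|x\|^2)$, so
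\[
f(x)-\langle\nabla f(x),x\rangle=\theta(x)(mu+Lv)+O(\|x\|^2)\leq m\|x\|+O(\|x\|^2).
\]
Thus $\bar\sigma\leq m\leq\sigma$.

\textbf{Claim 2:} Property (b) holds.

On $\B(p_k,\rho_k)$ we have $|\ell_k(x)-g(x)|\leq(m+L+3t_k)\|x-p_k\|$. Therefore $f=\ell_k>0$ on $\B(p_k,r_k)$, where
\[
r_k:=\frac{t_k\rho_k}{m+L+3t_k}\leq\frac{\rho_k}3.
\]
The numbers $r_k$ increase with $k$. A step from a point $(u,v)\in\B(p_j,r_j)$ with perturbation $\epsilon_i$ leads to $(t_{j+1}+\epsilon_i/m,\,v)$. Let $V:=\B(p_k,r_k/2)$ and $\epsilon:=mr_k/2$. By induction, a run as in (b) has $x_i\in\B(p_{k+i},r_{k+i})$ for all $i$, so it never stops. The balls $V$ shrink to $0$ as $k\to-\infty$.
\end{proof}

The function $\max\{f,\langle b,\cdot\rangle\}$ has the same infinite runs and the same subdifferential $[a,b]$ at $0$. It is Clarke regular everywhere: away from $0$ it is a maximum of smooth functions, and at $0$ its directional derivative is the support function of $[a,b]$. So Clarke regularity cannot replace hypothesis (3) in either of our convergence theorems.

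Next we show that nonsummability is needed in Theorem \ref{thm:A}, even when $\bar\sigma=0$.

\begin{prop}\label{prop:summable}
(Summable perturbations) Let $\{\epsilon_i\}$ be positive and summable. There is a Lipschitz function $f:\R^3\to\R$, semismooth at $0$, with $f(0)=0$ and $0\notin\partial f(0)$, and there are points $y_j\to0$, such that for each $j\geq1$ the run from $y_j$ with perturbations $\{4^{-j}\epsilon_i\}_i$ is infinite.
\end{prop}

\begin{proof}
Let $a:=(0,1,0)$, $b:=(-1,0,0)$ and $z_j:=(0,0,2^{-j})$. For $i\geq0$ and $j\geq1$, put
\begin{gather*}
\rho_{ij}:=\tfrac13\,4^{-j}\min\{1,\epsilon_0,\dots,\epsilon_i\},\qquad w_{ij}:=2^{-j}\rho_{ij},\\
p_{ij}:=z_j+\sum_{k\geq i}\big(4^{-j}\epsilon_k+\tfrac12w_{kj}\big)\,b.
\end{gather*}
The balls $\B(p_{ij},\rho_{ij})$ are disjoint. In each of them, graft $\frac12w_{ij}+\langle b,\cdot-p_{ij}\rangle$ onto $g:=\langle a,\cdot\rangle$ with height $w_{ij}$. The gradients in \eqref{eq:graft} are uniformly bounded, so the resulting function $f$ is Lipschitz. Since $f(p_{ij})=\frac12w_{ij}$ and $\nabla f(p_{ij})=b$, the run from $y_j:=p_{0j}$ visits $p_{0j},p_{1j},\dots$ and never stops.

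Let $W_j$ be the closure of $\bigcup_i\B(p_{ij},\rho_{ij})$. For $x\in W_j$ and $s\in\partial f(x)$, we have $x=z_j+O(4^{-j})$ and $s\in[a,b]+\B(0,6\cdot2^{-j})$. As $z_j$ is orthogonal to $a$ and $b$, both $f(x)$ and $\langle s,x\rangle$ are $O(4^{-j})=O(\|x\|^2)$. Near any nonzero point outside the sets $W_j$, the function $f$ agrees with the linear function $g$. Hence $f$ is semismooth at $0$. Moreover $\partial f(0)\subset[a,b]$, and this segment does not contain $0$.
\end{proof}

Finally, the threshold is not peculiar to Algorithm \ref{alg}. Let $\mathcal F_n(\mu,L,\sigma)$ be the set of locally Lipschitz functions $f:\R^n\to\R$ that have a zero $z\in\B(0,1)$ and a unit vector $d$ for which \eqref{eq:dir} and \eqref{eq:defect} hold, with $\beta=0$, at all infeasible points. A \emph{deterministic first order method} chooses each trial point as a function of the values and subgradients obtained at the earlier ones. Part (b) below adapts the resisting oracle argument of \cite{JKLSZ23,TS22} to this class.

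\begin{thm}\label{thm:oracle}
(The threshold for deterministic methods) Let $0<\mu\leq L$, $\sigma\geq0$ and $\gamma:=\gamma(\mu,L,\sigma)$.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then for all $n$ and all $f\in\mathcal F_n(\mu,L,\sigma)$, Algorithm \ref{alg} with $x_0=0$ and $\epsilon_i=\gamma$ stops after at most $1+5L^2/\gamma^2$ steps.
\item[(b)] If $\gamma<0$, then for every $T$ and every deterministic first order method on $\R^{T+3}$, there is a $\mathcal C^\infty$ function in $\mathcal F_{T+3}(\mu,L,\sigma)$ for which the first $T$ trial points are all infeasible.
\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from \eqref{eq:sum1} with $R=\infty$.

For (b), the inequality $\gamma<0$ means that $\min\{\sigma,L\}^{-2}+L^{-2}<\mu^{-2}$. So we can choose $0<m<\min\{\sigma,L\}$ and $0<L'<L$ with $\mu':=(m^{-2}+(L')^{-2})^{-1/2}>\mu$. Take $\tau\in(0,L'/2]$ so small that
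\begin{equation}\label{eq:tau}
\max\{m,L'\}+6\tau\leq L,\qquad\mu'-6\tau\geq\mu,\qquad m+26\tau\leq\sigma.
\end{equation}
Fix a unit vector $h_1$, and answer every query of the method with the value $\tau$ and the gradient $b:=-mh_1$. Let $y_1,\dots,y_T$ be the resulting trial points. Choose orthonormal vectors $h_2,h_3$ orthogonal to $h_1,y_1,\dots,y_T$, and put
\[
a:=L'h_2,\quad g:=\tau+\langle a,\cdot\rangle,\quad z:=\frac{h_3}{2}-\frac{\tau}{L'}h_2,\quad d:=\mu'\Big(\frac{h_1}{m}-\frac{h_2}{L'}\Big).
\]
Then $g(y_i)=\tau$, $g(z)=0$, $\|z\|\leq1$ and $\|y_i-z\|\geq\frac12$. Also $\|d\|=1$ and $\langle a,d\rangle=\langle b,d\rangle=-\mu'$.

Take $0<\rho\leq\min\{\frac14,\tau/L'\}$ so that the balls $\B(y_i,\rho)$ with distinct centers are disjoint. In each of these balls, graft $\tau+\langle b,\cdot-y_i\rangle$ onto $g$ with height $\tau\rho$. The resulting function $f$ has $f(y_i)=\tau>0$ and $\nabla f(y_i)=b$. So the method, applied to $f$, produces the infeasible points $y_1,\dots,y_T$.

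It remains to check that $f\in\mathcal F_{T+3}(\mu,L,\sigma)$. We have $f(z)=g(z)=0$. By \eqref{eq:graft}, $\nabla f(x)\in[a,b]+\B(0,6\tau)$ for all $x$, so \eqref{eq:dir} follows from \eqref{eq:tau}. Outside the balls, the left side of \eqref{eq:defect} is zero. Inside them, $\|x-z\|\geq\frac14$, $|\langle a,x-z\rangle|=|g(x)|\leq2\tau$ and $f(x)\leq3\tau$. Hence
\[
f(x)+\langle\nabla f(x),z-x\rangle\leq5\tau+(m+6\tau)\|x-z\|\leq(m+26\tau)\|x-z\|,
\]
and \eqref{eq:defect} follows from \eqref{eq:tau}.
\end{proof}

In the borderline case $\gamma=0$, Algorithm \ref{alg} can fail by Theorem \ref{thm:sharp}. Theorem \ref{thm:oracle} makes no claim about other methods in that case.

\end{document}
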